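\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the order of convergence of the block Eberlein method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
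We study the block Eberlein method near a diagonal matrix whose eigenvalues have distinct real parts. Its order of convergence per cycle is at least the golden ratio $\phi$. For the serial orderings with $m\geq3$ blocks, the order is at least an explicit algebraic number $\rho_m$. For generic spectra, it equals $\rho_m$ for almost every nearby complex symmetric matrix. Since $\rho_m<2$ for $m\geq4$, the method is not quadratically convergent, and $\rho_m\to\phi$. Real spectra are an exception, so preconditioning by a complex scalar can lower the order. Exchanging the two halves of each step restores quadratic convergence. We also find the exact order of the serial block Jacobi method for Hermitian matrices with simple eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

The method of Eberlein~\cite{Eberlein62} computes the eigenvalues of a matrix $A\in\C^{n\times n}$ by the iteration
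$$A^{(k+1)}=S_k^{-1}R_k^*A^{(k)}R_kS_k,\quad A^{(0)}=A,\quad k\geq0.$$
The rotation $R_k$ diagonalizes a pivot submatrix of the Hermitian part of $A^{(k)}$, and $S_k$ then lowers the Frobenius norm. Begovi\'c Kova\v c and Perkovi\'c~\cite{BePe25} introduced a block version and proved that it converges globally, extending the element-wise results of~\cite{Veselic76,Hari82,PupHari98,BePe24}. The off-diagonal part tends to zero if the eigenvalues have distinct real parts. To separate the real parts, they propose to replace $A$ by $dA$, where $d$ is a random complex number.

We ask how this preconditioning and the number of blocks affect the order of convergence. One might expect the order to be two in all cases. This is the classical bound for the cyclic Jacobi method~\cite{Henrici58,Wilkinson62}, and it also holds for block Jacobi methods~\cite{Hari25}. For nonnormal matrices, the closest results are those of Ruhe~\cite{Ruhe68} and Shroff~\cite{Shroff91}, who proved quadratic convergence of modifications of the Eberlein method. A different nonunitary method is shown to be quadratic in~\cite{BeMiPe26}. The order is also known to depend on the pivot strategy. Mascarenhas~\cite{Masc95} obtained a strategy of order $3^{4/5}$ for symmetric matrices, and Mehl~\cite{Mehl08} showed that the nonsymmetric Jacobi method is quadratic for some orderings and only linear for others. We know of no earlier determination of the exact order of the Eberlein method, or of the serial Jacobi method in arbitrary dimension.

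The expectation turns out to be wrong. Suppose that the eigenvalues have distinct real parts. When their imaginary parts differ, $S_k$ refills the entries that $R_k$ has just annihilated. The errors then obey a recurrence like that of the secant method, which gives the local order at least $\phi=(1+\sqrt5)/2$ under every cyclic ordering. For the serial orderings with $m\geq3$ blocks, we improve this to a number $\rho_m$ that depends only on $m$:
$$\rho_3\approx2.058,\quad \rho_4\approx1.947,\quad \rho_5\approx1.875,\quad \lim_{m\to\infty}\rho_m=\phi.$$
Our main result is that $\rho_m$ is the exact order, provided that the imaginary parts are also distinct and no eigenvalue is equidistant from two others. It is attained by almost every complex symmetric matrix with that spectrum near the limit. For the element-wise method with $n$ odd, it is also attained on an open set of general matrices with that spectrum. On real spectra the method is quadratic, and the preconditioning can destroy this property. The loss is repaired at no cost by applying $S_k$ before $R_k$.

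On normal matrices the method reduces to the block Jacobi method. Our proof gives its exact order $\sigma_m>2$ as well, for the serial orderings, simple eigenvalues and $m\geq3$.

Two ideas in the proof are borrowed. That different parts of the matrix converge at different speeds was emphasized in~\cite{Masc95}. To pass from one slow orbit to almost every orbit, we use a Green function of the kind attached to superattracting fixed points in~\cite{HuPa94,FaJo07}.

Section~\ref{sec:prelim} recalls the algorithm. Section~\ref{sec:step} describes its steps near a diagonal matrix, and Section~\ref{sec:order} contains the theorems. Values of $\rho_m$ and $\sigma_m$ are listed in Section~\ref{sec:values}, which is followed by a short conclusion.

\section{Preliminaries}\label{sec:prelim}

Fix a partition $\pi=(n_1,\ldots,n_m)$ of $n$, with $m\geq2$. The letters $p,q,t$ denote blocks, and $i\in p$ means that the index $i$ lies in the block $p$. We write $[X,Y]=XY-YX$ and $\off(A)=\|A-\diag(A)\|_F$. The imaginary unit is $\imath$. To a matrix $A$ we attach the Hermitian matrices
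$$B=\tfrac12(A+A^*),\qquad C=AA^*-A^*A=2[A,B].$$
The last expression shows that $v^*Cv=0$ for every eigenvector $v$ of $B$, and that
\begin{equation}\label{eq:cij}
\tfrac12c_{ij}=(b_{jj}-b_{ii})a_{ij}+(a_{ii}-a_{jj})b_{ij}+\sum_{l\neq i,j}(a_{il}b_{lj}-b_{il}a_{lj}),\quad i\neq j.
\end{equation}

Consider a \emph{step} of the method from~\cite{BePe25} with the pivot $\{p,q\}$. Let $\calI$ be the union of the two blocks, and let a hat denote the principal submatrix on $\calI$. The step starts with a unitary similarity $R$, acting on $\calI$, that diagonalizes $\widehat B$. It continues with one \emph{shear} $A\mapsto S^{-1}AS$ for each pair $i<j$ from $\calI$, in a fixed order. If $c_{ij}=0$, then $S=I$. Otherwise, write $c_{ij}=|c_{ij}|e^{\imath\vartheta}$. Then $S=\exp(\operatorname{artanh}H)$, where the only nonzero entries of $H$ are $h_{ij}=\overline{h_{ji}}=c_{ij}/W$, with
\begin{equation}\label{eq:W}
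W=2|a_{ii}-a_{jj}|^2+2|a_{ij}e^{-\imath\vartheta}-a_{ji}e^{\imath\vartheta}|^2+\sum_{l\neq i,j}\big(|a_{il}|^2+|a_{li}|^2+|a_{jl}|^2+|a_{lj}|^2\big).
\end{equation}
This is a compact form of Eberlein's formulas~\cite[(2.7), (2.8)]{BePe24}. To first order in $H$, a shear adds $[A,H]$ to $A$, and it adds
\begin{equation}\label{eq:L}
L_A(H)=2AHA^*+2A^*HA-HG-GH,\quad G=AA^*+A^*A,
\end{equation}
to $C$. For $D=\diag(d_1,\ldots,d_n)$ we have
\begin{equation}\label{eq:LD}
L_D(H)_{ij}=-2|d_i-d_j|^2h_{ij},\qquad \tfrac12\big([D,H]+[D,H]^*\big)_{ij}=\imath\im(d_i-d_j)h_{ij}.
\end{equation}

A \emph{cycle} takes every pivot once. The \emph{serial} orderings are the row-wise and the column-wise ordering. They belong to the class of generalized serial orderings used in~\cite{BePe25}. All rotations are assumed to be UBC~\cite{Drmac09}, which means that the singular values of their diagonal blocks have a fixed positive lower bound. We need three known results.
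\begin{itemize}
\item[(F1)] A shear lowers $\|A\|_F^2$ by at least $|c_{ij}|^2/(3\|A\|_F^2)$, and it changes $A$ by a matrix whose squared Frobenius norm is at most $\frac32n^2|c_{ij}|$ \cite{Eberlein62,Hari82}.
\item[(F2)] Let $Y^{(k+1)}=R_k^*Y^{(k)}R_k+M^{(k)}$ be Hermitian, with UBC rotations in a generalized serial ordering. If $M^{(k)}\to0$, and the off-norm of the $k$th pivot submatrix of $Y^{(k+1)}$ tends to zero, then $\off(Y^{(k)})\to0$ \cite[Theorem 4.1]{BePe25}.
\item[(F3)] If the eigenvalues have distinct real parts and the ordering is generalized serial, then $\off(A^{(k)})\to0$ \cite[Theorem 4.4]{BePe25}.
\end{itemize}

Throughout, $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ and the numbers $\mu_i=\re\lambda_i$ are distinct. Let $\calM_\Lambda$ be a sufficiently small neighborhood of $\Lambda$ in its similarity class. The tangent space at $\Lambda$ consists of the matrices with zero diagonal. By~\eqref{eq:cij} and the inverse function theorem, the numbers
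$$z=(b_{ij},c_{ij})_{i<j}$$
are real-analytic coordinates on $\calM_\Lambda$. The quantities $|z|$, $\off(A)$ and $\|A-\Lambda\|_F$ are comparable there. The constants in our estimates may depend on $\Lambda$, $\pi$ and the ordering.

On $\calM_\Lambda$ we take the rotation that is close to $I$ and has a positive diagonal. It depends analytically on $\widehat B$. Any other UBC choice differs from it by phases and by permutations inside the blocks. These only relabel the entries and reorder the shears. Our upper bounds hold for every order of the shears, and therefore for every UBC choice.

Let $A_k$ be the iterate after $k$ cycles. We say that the order is \emph{at least} $\rho$ if $\off(A_k)\leq\exp(-K_0\rho^k)$ for some $K_0>0$ and all large $k$. It is \emph{exactly} $\rho$ if, in addition, $\off(A_k)\geq\exp(-K_0'\rho^k)$ for some $K_0'$ and all large $k$.

\section{The algorithm near a diagonal matrix}\label{sec:step}

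\subsection{First-order behavior}

By the \emph{reversed method} we mean the variant in which each step first applies its shears and then the rotation that diagonalizes the resulting $\widehat B$.

\begin{Proposition}\label{prop:secant}
Let $A\in\calM_\Lambda$, $\eps=\off(A)$, $\delta=\|C\|_F$ and $\omega=\max_{i,j}|\im(\lambda_i-\lambda_j)|$. After one cycle under any cyclic ordering, the new values satisfy
\begin{equation}\label{eq:secant}
\eps'\leq K(\omega\delta+\eps^2),\qquad \delta'\leq K\eps\delta.
\end{equation}
For the reversed method, $\eps'\leq K\eps^2$.
\end{Proposition}

\begin{proof}
We have $\delta=O(\eps)$. Every rotation is $I+O(\eps)$. It changes $C$ by $O(\eps\delta)$, and it changes the entries of $B$ outside $\widehat B$ by $O(\eps^2)$. Every shear has
$$h_{ij}=\frac{c_{ij}}{2|\lambda_i-\lambda_j|^2}+O(\eps\delta).$$
By~\eqref{eq:LD}, up to errors $O(\eps\delta)$, it annihilates $c_{ij}$, adds $O(\omega\delta)$ to $b_{ij}$, and leaves the other coordinates unchanged. Each pair $i<j$ is treated during the cycle. Hence the new matrices satisfy $\off(C')=O(\eps\delta)$ and $\off(B')=O(\omega\delta+\eps^2)$.

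The eigenvectors of $B'$ are within $O(\eps)$ of the coordinate vectors, so $v^*C'v=0$ gives $c'_{ii}=O(\eps\delta)$. This proves~\eqref{eq:secant}. In the reversed method, the term $O(\omega\delta)$ is annihilated by the rotation of the same step.
\end{proof}

\subsection{Weights of the serial orderings}

In the rest of this section, $m\geq3$ and the ordering is serial. We treat two methods together by means of a parameter $\nu$. The value $\nu=1$ stands for the Eberlein method, and $\nu=0$ for the block Jacobi method on Hermitian matrices.

Put $m_0=\lfloor m/2\rfloor$. Let the sequence $s_1,s_2,\ldots$ start with $1,2,\ldots,m_0$. It continues with $m_0,m_0,\ldots$ if $m$ is odd, and with $m_0-1,m_0,m_0-1,m_0,\ldots$ if $m$ is even. The left-hand side of the equation
\begin{equation}\label{eq:r}
\sum_{i=1}^\infty r^{\,s_i-(m-1)i}=r^{\nu m}
\end{equation}
is a rational function of $r$ that decreases from $\infty$ to $0$ on $(1,\infty)$. Thus there is a unique root $r>1$, and it is algebraic. We set $\rho=r^m$, and we denote this number by $\rho_m$ if $\nu=1$ and by $\sigma_m$ if $\nu=0$.

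Let $\chi=r^{1-m}$, and define $w(1),\ldots,w(m-1)$ by
\begin{equation}\label{eq:w}
w(s)=w(m-s),\qquad w(s)=\chi\big(w(s+1)+r^{s-\nu m}\big)\quad\text{for }1\leq s\leq m_0.
\end{equation}
Since $\chi<1$, iteration shows that this system has a unique solution, which is positive. Equation~\eqref{eq:r} says that $w(1)=1$.

\begin{Proposition}\label{prop:w}
The following assertions hold.
\begin{itemize}
\item[(i)] $r^{-1}<w(s+1)/w(s)<r$ for $1\leq s\leq m-2$.
\item[(ii)] For $s,a\geq1$ with $s+a<m$,
$$\rho\,w(s)\leq r^aw(s+a)+r^{s+a-\nu m}w(a).$$
Equality holds if and only if $a=1$ and $s\leq m_0$.
\item[(iii)] $\phi^{m/(m-1)}\leq\rho_m<\phi^{m/(m-2)}$ and $2^{m/(m-1)}<\sigma_m<2^{m/(m-2)}$. Moreover, $\rho_3=\phi^{3/2}$, and $\rho_m<2$ for $m\geq4$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Set $D(s)=w(s+1)-w(s)$ and $E(s)=rw(s)-w(s+1)$. For $s<m_0$, \eqref{eq:w} gives
$$D(s)=\chi\big(D(s+1)+(r-1)r^{s-\nu m}\big),\qquad E(s)=\chi E(s+1).$$
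Also, $D(m_0)=0$ for odd $m$ and $D(m_0)=-D(m_0-1)$ for even $m$. It follows that $D(s)>0$ for $s<m_0$, and that $D(m_0)\leq0$. Hence $E(m_0)>0$, and so $E(s)>0$ for all $s\leq m_0$. The symmetry of $w$ now gives (i).

(ii) Since $\chi r<1$, downward induction gives
\begin{equation}\label{eq:D}
D(s)\leq\chi(r-1)r^{s-\nu m}(m_0-s),\quad s\leq m_0.
\end{equation}
From $w(2)\geq1$ and~\eqref{eq:w} we get $1\geq\chi(1+\chi)$, that is,
\begin{equation}\label{eq:chi}
\chi\leq1/\phi<2/3.
\end{equation}
By (i), the right-hand side in (ii) increases strictly with $a$, so it is enough to consider $a=1$. For $s\leq m_0$, equality is just~\eqref{eq:w}. For $s>m_0$, put $s'=m-s$, so that $2\leq s'<m/2$. By~\eqref{eq:w} at $s'$, the required strict inequality is
$$D(s')+D(s'-1)<r^{s'-\nu m}(r^{m-2s'}-1).$$
By~\eqref{eq:D} and Bernoulli's inequality, it follows from $\chi(2m_0-2s'+1)<m-2s'$. This is clear for odd $m$. For even $m$, it follows from~\eqref{eq:chi} and $m-2s'\geq2$.

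(iii) We have $\rho=rw(2)+r^{2-\nu m}$ and $1\leq w(2)<r$. For $\nu=0$ this gives $2r<\rho<2r^2$, as claimed. For $\nu=1$, the lower bound is~\eqref{eq:chi}, and
$$\rho^{1-2/m}<1+1/\rho<\phi.$$
If $\rho\geq2$, then $2^{1-2/m}<3/2$, which forces $m\leq4$. For $m=4$, \eqref{eq:r} reads $r^8=2r^2+1$, and so $r^2<\sqrt2$. For $m=3$, it reads $r^4=r^2+1$.
\end{proof}

We now number the blocks modulo $m$. For $p,k\in\Z$ and $1\leq s\leq m-1$, let $e=(p,s,k)$ denote the step with the pivot $\{p,p+s\}$ and the \emph{time} $\tau(e)=2p+s+km$. Triples with the same pivot and time are identified, so that
$$(p,s,k)=(p+s,m-s,k-1).$$
The step with the pivot $(p,q)$, $1\leq p<q\leq m$, in the cycle $k$ is $(p,q-p,k)$. We also use these labels formally for negative cycles. In both serial orderings, the steps that involve the block $p$ are performed in the order of increasing time,
$$\ldots,(p,1,k),(p,2,k),\ldots,(p,m-1,k),(p,1,k+1),\ldots$$

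The \emph{weight} of $e=(p,s,k)$ is $x(e)=r^{\tau(e)}w(s)$. Weights are multiplied by $\rho$ from one cycle to the next. By Proposition~\ref{prop:w}(i), each step in the list above multiplies the weight by a factor from $(1,r^2]$.

Fix a moment between two steps. For $p\neq q$, let $\gamma(p,q)$ be the weight of the next step with the pivot $\{p,q\}$. Suppose that the next steps with the pivots $\{p,q\}$, $\{q,t\}$, $\{p,t\}$ come in this order, and call them $e_0,e_1,e_2$. Write $t\equiv p+s$ and $q\equiv t+a$, where $0<s,a<m$. The three times differ by less than $m$, so their residues give
$$\tau(e_1)-\tau(e_0)=s,\qquad \tau(e_2)-\tau(e_0)=m-a.$$
In particular, $s+a<m$, and Proposition~\ref{prop:w}(ii) becomes
\begin{equation}\label{eq:triangle}
x(e_2)\leq x(e_0)+\rho^{-\nu}x(e_1).
\end{equation}
We call the triple $(p,q,t)$ \emph{tight} if its steps come in the stated order and equality holds. The latter means that $a=1$ and $s\leq m_0$. For $e=(p,s,k)$ with $s\leq m_0$, put
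\begin{equation}\label{eq:fg}
f(e)=(p,s+1,k-1),\qquad g(e)=(p+s,1,k-1-\nu).
\end{equation}
Then $x(e)=x(f(e))+x(g(e))$. In a tight triple, $e_0=f(e_2)$, and $g(e_2)$ is the step $e_1$ moved back by $\nu$ cycles.

Next we assign weights to entries. Let $\theta=6/5$ if $(\nu,m)=(1,3)$, and $\theta=1$ otherwise. For $\nu=1$, Proposition~\ref{prop:w}(iii) gives
\begin{equation}\label{eq:theta}
\rho-1<\theta<1+1/\rho,\qquad \theta r^2<2.
\end{equation}
Put $\gamma(p,p)=\theta\min_{q\neq p}\gamma(p,q)$. For $i\in p$ and $j\in q$, define
$$\gamma_{ij}=\gamma(p,q),\qquad \beta_{ij}=\rho^{-\nu}\gamma_{ij}\ \text{ if }i\neq j,\qquad \beta_{ii}=0.$$

\begin{Proposition}\label{prop:metric}
Let $\nu=1$. For all indices $i,j,l,u$, the following inequalities hold.
\begin{itemize}
\item[(i)] $\gamma_{ij}\leq\gamma_{il}+\beta_{lj}$, with equality only if $l=j$ or the blocks of $i,l,j$ form a tight triple.
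\item[(ii)] $\beta_{ij}<\beta_{il}+\beta_{lj}$ if $l\neq i,j$.
\item[(iii)] $\gamma_{ij}<\beta_{il}+\gamma_{lu}+\beta_{uj}$ if $l\neq i$ and $u\neq j$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $l\neq j$, and let $p,q,t$ be the blocks of $i,l,j$. The case $q=t$ is trivial. If $p=t\neq q$, use $\theta<1+1/\rho$. If $p=q\neq t$, use $\rho-1<\theta$ and $\gamma(p,t)<\rho\min_{q'\neq p}\gamma(p,q')$. If the blocks are distinct, use~\eqref{eq:triangle}. Its left-hand side is the largest of the three weights, and its right-hand side is the strictly smallest sum of the required form.

(ii) For $i\neq j$, (i) gives $\gamma_{ij}<\gamma_{il}+\gamma_{lj}$. Divide by $\rho$. The case $i=j$ is trivial.

(iii) By (i), $\gamma_{ij}\leq\gamma_{jl}+\beta_{li}$ and $\gamma_{lj}\leq\gamma_{lu}+\beta_{uj}$. Let $p,q,t,t'$ be the blocks of $l,u,j,i$. If both relations are equalities, then $(p,q,t)$ and $(t,p,t')$ are tight. The first condition gives $q\equiv t+1$, with $\{p,q\}$ coming before $\{p,t\}$. Hence $\{p,t\}$ is the last of the next $m-1$ pivots that involve $p$. The second condition says that it comes before $\{p,t'\}$, a contradiction.
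\end{proof}

\subsection{Leading terms of a step}

Give the coordinate $b_{ij}$ the weight $\beta_{ij}$, and the coordinate $c_{ij}$ the weight $\gamma_{ij}$. For $\nu=0$ we work in the unitary similarity class of a real $\Lambda$, where the $b_{ij}$ alone are coordinates. If the coordinates $z_j$ have the weights $\varpi_j$, put
$$\calN(z)=\max_j|z_j|^{1/\varpi_j}.$$
We consider the steps of the cycle $0$, so only finitely many weights occur. The letter $\eta$ denotes a small positive constant. An error in a coordinate is \emph{negligible} if it is $O(\eps^{\varpi'+\eta})$, where $\varpi'$ is the weight of that coordinate after the step.

\begin{Proposition}\label{prop:step}
Let $\calN(z)\leq\eps$, with $\eps$ small. Up to negligible errors, the step with the pivot $\{p,q\}$ makes only the following changes. In \textup{(b)}, the roles of $p$ and $q$ may be exchanged.

For $\nu=1$:
\begin{itemize}
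\item[(a)] If $i\neq j$ are in $\calI$, then $c_{ij}$ becomes $0$. The entry $b_{ij}$ becomes $\kappa_{ij}c_{ij}$ if $i,j$ lie in different blocks, and $0$ otherwise.
\item[(b)] If $(p,q,t)$ is tight, $i\in p$ and $j\in t$, then $\sum_{l\in q}\alpha_{ilj}c_{il}b_{lj}$ is added to $c_{ij}$.
\end{itemize}
Here the values of $b$ and $c$ are those before the step, and
$$\kappa_{ij}=\frac{\imath\im(\lambda_i-\lambda_j)}{2|\lambda_i-\lambda_j|^2},\qquad \alpha_{ilj}=\frac{|\lambda_i-\lambda_j|^2-|\lambda_i-\lambda_l|^2}{(\mu_l-\mu_j)|\lambda_i-\lambda_l|^2}.$$

For $\nu=0$:
\begin{itemize}
\item[(a)] If $i\neq j$ are in $\calI$, then $b_{ij}$ becomes $0$.
\item[(b)] If $(p,q,t)$ is tight, $i\in p$ and $j\in t$, then $\sum_{l\in q}b_{il}b_{lj}/(\mu_i-\mu_l)$ is added to $b_{ij}$.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $x=\gamma(p,q)$. Suppose first that $\nu=0$. Then $\widehat R=I+O(\eps^x)$, and
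$$\overline{R_{li}}=\frac{b_{il}}{\mu_i-\mu_l}+O(\eps^{x+\eta}),\quad l\neq i,\ \ l,i\in\calI.$$
For $i\in p$ and $j\notin\calI$, the new entry is $\sum_l\overline{R_{li}}b_{lj}$. The terms with $l\in p$, $l\neq i$, are negligible. By~\eqref{eq:triangle}, so are those with $l\in q$, unless the triple is tight. This settles the case $\nu=0$.

Let $\nu=1$. Denote by $\calA$ the class of matrices with the entries $O(\eps^{\beta_{ij}})$, and by $\calJ$ the class with the entries $O(\eps^{\gamma_{ij}})$. Put $\calJ^+=\eps^\eta\calJ$. Proposition~\ref{prop:metric} shows that $\calA$ is an algebra and that $\calJ$ is a two-sided ideal in it. Since $\gamma_{ij}>\beta_{ij}$, we also have $\calJ\calJ\subset\calJ^+$.

\emph{The matrix before the step.} We have $a_{ii}=\lambda_i+O(\eps^\eta)$. Let $Q=\max_{i\neq j}|a_{ij}|\eps^{-\beta_{ij}}$. Relation~\eqref{eq:cij} and Proposition~\ref{prop:metric}(ii) give $Q\leq O(1)+O(\eps^\eta Q)$. Thus $A\in\calA$, and~\eqref{eq:cij} then gives
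\begin{equation}\label{eq:aij}
a_{ij}=\frac{\lambda_i-\lambda_j}{\mu_i-\mu_j}b_{ij}+O(\eps^{\beta_{ij}+\eta}),\quad i\neq j.
\end{equation}
Let $v$ be the eigenvector of $B$ near the $i$th coordinate vector, scaled so that $v_i=1$. The same argument, applied to the eigenvalue equation, gives $v_j=O(\eps^{\beta_{ij}})$. Applied to $\widehat B$, it gives $R\in\calA$, with $R_{ii}=1+O(\eps^\eta)$. Finally, let $Q'=\max_i|c_{ii}|\eps^{-\gamma_{ii}}$. The identity $v^*Cv=0$ and Proposition~\ref{prop:metric}(i), (iii) give $Q'\leq O(1)+O(\eps^\eta Q')$. Hence $C\in\calJ$.

\emph{The rotation.} Mark the rotated matrices by a tilde. Then $\widetilde A\in\calA$. By Proposition~\ref{prop:metric}(ii), the entries of $B$ outside $\widehat B$ change negligibly. Moreover,
$$\widetilde C=R^*CR\in C+\calJ^+.$$
Indeed, by Proposition~\ref{prop:metric}(i) and (iii), a nonnegligible change would require a tight triple whose second pivot is $\{p,q\}$. But $\{p,q\}$ comes first.

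\emph{The shears on the pivot submatrix.} Define two classes of matrices on $\calI\times\calI$ by the sizes of their blocks,
$$\calK:\ \begin{bmatrix}O(\eps^{\theta x})&O(\eps^{x})\\ O(\eps^{x})&O(\eps^{\theta x})\end{bmatrix},\qquad
\calK':\ \begin{bmatrix}O(\eps^{2x})&O(\eps^{(1+\theta)x})\\ O(\eps^{(1+\theta)x})&O(\eps^{2x})\end{bmatrix}.$$
Then $\calK\calK\subset\calK'$, $\eps^{\theta x}\calK\subset\calK'$ and $\calK'\subset\eps^\eta\calK$. The class $\calK$ is the restriction of $\calJ$ to $\calI$.

For $l\in\calI$ and $u\notin\calI$, we have $2\beta_{lu}\geq\theta x$. For $m\geq4$, this follows from $\beta_{lu}>x/\rho$. For $m=3$, it follows from $\beta_{lu}\geq rx/\rho=x/\phi$. Let $U$ and $V$ be the submatrices of the current $A$ on $\calI\times\calI^c$ and $\calI^c\times\calI$. They are $O(\eps^{\theta x/2})$, and
$$\widehat C=[\widehat A,\widehat A^*]+UU^*-V^*V,\qquad UU^*,\,V^*V\in\calK.$$
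After the rotation, $\widehat B$ is diagonal and $\widehat C\in\calK$. Thus~\eqref{eq:cij} gives $\widehat A\in D+\calK$, where $D$ is diagonal and $d_i=\lambda_i+O(\eps^\eta)$.

Suppose that these bounds on $\widehat A$, $\widehat C$, $U$ and $V$ hold before the shear $(i,j)$. By~\eqref{eq:W}, $W=2|d_i-d_j|^2+O(\eps^{\theta x})$. Hence $\widehat H\in\calK$ and $\widehat S^{\pm1}\in I\pm\widehat H+\calK'$. Modulo $\calK'$, the shear adds $[D,\widehat H]$ to $\widehat A$ and leaves $UU^*$ and $V^*V$ unchanged, so it adds $L_D(\widehat H)$ to $\widehat C$. The bounds therefore persist. By~\eqref{eq:LD}, the shear annihilates $c_{ij}$ and $c_{ji}$ and preserves the rest of $\widehat C$, again modulo $\calK'$.

From now on, let $S$ be the product of all the shears of the step, and let $H$ be the sum of their matrices $H$. We have shown that, modulo $\calK'$,
$$\widehat S^{\pm1}=I\pm\widehat H,\qquad h_{ij}=\frac{\tilde c_{ij}}{2|d_i-d_j|^2},\qquad c'_{ij}=0,\qquad b'_{ij}=\imath\im(d_i-d_j)h_{ij}$$
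for $i\neq j$ in $\calI$. Primes refer to the end of the step. For $i,j$ in different blocks, the new weights are $\gamma'_{ij}=\rho x<(1+\theta)x$ and $\beta'_{ij}=x$. For $i,j$ in one block, they satisfy $\gamma'_{ij}\leq\theta r^2x<2x$ and $\beta'_{ij}<\theta x$. Here we used~\eqref{eq:theta} and $r^2<\rho$. This proves (a).

\emph{The remaining entries.} Their weights do not change. Since $H\in\calJ$ and $S^{\pm1}\in I\pm H+\calJ^+$, we have
$$A'\in\widetilde A+[\widetilde A,H]+\calJ^+,\qquad C'\in\widetilde C+L_{\widetilde A}(H)+\calJ^+.$$
The change in $B$ lies in $\calJ$ and is negligible. In~\eqref{eq:L}, the terms with an off-diagonal factor on both sides of $H$ are negligible by Proposition~\ref{prop:metric}(iii). This leaves only the entries with one index in $\calI$. For $i\in\calI$ and $j\notin\calI$, what remains of $L_{\widetilde A}(H)_{ij}$ is
$$\sum_{l\in\calI}h_{il}\big(2\lambda_i\overline{a_{jl}}+2\overline{\lambda_i}a_{lj}-G_{lj}\big).$$
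By~\eqref{eq:aij} and Proposition~\ref{prop:metric}(ii), up to $O(\eps^{\beta_{lj}+\eta})$ we have
$$\overline{a_{jl}}=\frac{\overline{\lambda_l}-\overline{\lambda_j}}{\mu_l-\mu_j}b_{lj},\qquad G_{lj}=2\,\frac{|\lambda_l|^2-|\lambda_j|^2}{\mu_l-\mu_j}b_{lj}.$$
The bracket is therefore $2b_{lj}(|\lambda_i-\lambda_j|^2-|\lambda_i-\lambda_l|^2)/(\mu_l-\mu_j)$, and the $l$th term is $\alpha_{ilj}c_{il}b_{lj}$ up to a negligible error. By Proposition~\ref{prop:metric}(i), this term is itself negligible unless the triple is tight.
\end{proof}

\section{Order of convergence}\label{sec:order}

Let $F$ be the map of one serial cycle in the coordinates $z$. Let $F_0$ be the polynomial map obtained by composing the rules (a) and (b) of Proposition~\ref{prop:step} over the cycle. From here on, $\varpi_j$ and $\calN$ refer to the start of the cycle $0$, and we write $\eps\cdot z=(\eps^{\varpi_j}z_j)_j$. A cycle multiplies all weights by $\rho$. Hence Proposition~\ref{prop:step} gives, for bounded $z$,
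\begin{equation}\label{eq:F}
F_0(\eps\cdot z)=\eps^\rho\cdot F_0(z),\qquad F(\eps\cdot z)=\eps^\rho\cdot\big(F_0(z)+O(\eps^\eta)\big).
\end{equation}
In particular, $\calN(F(z))\leq K\calN(z)^\rho$. For a sufficiently large constant $K_1$, we obtain
\begin{equation}\label{eq:N}
K_1\calN(F(z))\leq\big(K_1\calN(z)\big)^\rho\quad\text{whenever }K_1\calN(z)<1.
\end{equation}

For the lower bounds we need $F$ to be analytic. This is so for $\nu=0$. For $\nu=1$, the phase $\vartheta$ in~\eqref{eq:W} is an obstacle, which disappears on complex symmetric matrices. Transposition maps $(b_{ij},c_{ij})$ to $(\overline{b_{ij}},-\overline{c_{ij}})$. Thus $A\in\calM_\Lambda$ is symmetric if and only if all $b_{ij}$ and $c_{ij}/\imath$ are real. In that case, $R$ is real orthogonal, $e^{\imath\vartheta}=\pm\imath$, and $S$ is complex orthogonal. Symmetry is preserved, and $F$ is real-analytic in the real coordinates $b_{ij}$, $c_{ij}/\imath$.

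We call $\Lambda$ \emph{generic} if its eigenvalues have distinct real parts and distinct imaginary parts, and none of them is equidistant from two others. Then all $\kappa_{ij}$ and $\alpha_{ilj}$, with distinct indices, are nonzero.

\begin{Proposition}\label{prop:orbit}
Let $\nu=0$, or let $\nu=1$ and $\Lambda$ be generic. Restrict $F_0$ to symmetric matrices and extend it to complex values of the real coordinates. Then there are $z_0$ and $K$ such that $\calN(F_0^k(z_0))\geq\exp(-K\rho^k)$ for all $k\geq0$.
\end{Proposition}

\begin{proof}
Select one index in each block, and set to zero all coordinates that involve any other index. The rules (a) and (b) preserve this subspace. Let $X(e)$ be the value of the pivot coordinate just before the step $e$. This coordinate is $c_{ij}/\imath$ for $\nu=1$ and $b_{ij}$ for $\nu=0$. With $f=f(e)$ and $g=g(e)$ from~\eqref{eq:fg}, the rules give
\begin{equation}\label{eq:X}
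X(e)=\alpha_eX(f)X(g),\qquad e=(p,s,k),\quad s<m/2,
\end{equation}
where the $\alpha_e$ belong to a finite set of nonzero real numbers. A step with $s=m/2$, which we call \emph{long}, has two representations $(p,m/2,k)$. For it, $X(e)$ is the sum of the two corresponding terms.

Let us check the factor $X(g)$. For $\nu=1$, it is stored in $b$ at the step $g$ and stays there until the step $f$. For $\nu=0$, it is created at the step $f(g)=(p+s,2,k-2)$. That step comes no later than $(p,s,k-1)$, which precedes $f$.

The times of $f$ and $g$ lie in $(\tau(e)-2m,\tau(e))$. So arbitrary values at the times $0\leq\tau<2m$ determine a solution $X$. From a sufficiently late cycle on, each solution gives an orbit of $F_0$. To construct its initial point, give each pivot coordinate the sum of those terms for its next step whose step $f$ has already been performed. For $\nu=1$, give each $b_{ij}$ the value left by its last step.

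It is enough to find a solution without zeros such that
\begin{equation}\label{eq:nocancel}
|X(e)|\geq\exp(-K\tau(e))\,|X(f)|\,|X(g)|,\quad\tau(e)\geq2m.
\end{equation}
Indeed, $x(e)=x(f)+x(g)$, so $Y(e)=-\log|X(e)|/x(e)$ then satisfies
$$Y(e)\leq\max\{Y(f),Y(g)\}+K\tau(e)/x(e).$$
The last terms are summable over $e$, so $Y$ is bounded above. Taking for $e$ the first step of each cycle proves the proposition.

For odd $m$ there are no long steps, and any nonzero initial values will do. Let $m=2m_0$. We must keep the two terms at the long steps from canceling. The involution $(p,s,k)^*=(p+m_0,s,k-1)$ preserves time, commutes with $f$ and $g$, and fixes the long steps. The two terms at a long step are constant multiples of $X(f)X(g)$ and $X(f^*)X(g^*)$.

Choose $\xi\neq0$ such that
$$\sum_{s=1}^{m_0-1}\xi^s\zeta^{-s-\nu}=1,\qquad\text{where }\zeta=-\xi^{m_0}.$$
This is possible because the sum is a nonconstant polynomial in $1/\xi$ with no constant term. We have $\zeta\neq1$. Otherwise, multiplication of the equation by $1-\xi$ would give $\xi+1=1-\xi$. Define
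$$y_{m_0}=0,\qquad y_s=\zeta^{-1}y_{s+1}+\xi^s\zeta^{-1-\nu},\qquad y(p,s,k)=y_s\xi^p\zeta^k\quad(s\leq m_0).$$
Then $y_1=1$, the function $y$ is well defined on steps, and $y(e^*)=-y(e)$. For $s<m_0$ we have $y(e)=y(f)+y(g)$. For a long step $e=(p,m_0,k)$, we have $f=(p+m_0+1,m_0-1,k-2)$, and so
$$y(f)+y(g)=\xi^{p+m_0}\zeta^{k-1-\nu}(1-\zeta^{-1})=:a_e.$$
Thus $|a_e|$ is a positive constant times $|\xi|^{\tau(e)/2}$.

For $Z\in\C$, take the initial values $X(e)=\exp(\frac12\re(Zy(e)))$. As long as no zero has occurred, induction with~\eqref{eq:X} shows that
$$\log|X(e)/X(e^*)|-\re(Zy(e))$$
does not depend on $Z$. At the long steps, both terms of this difference vanish. Hence the logarithm of the ratio of the moduli of the two terms at a long step is $\re(Za_e)+\ell_e$, where $\ell_e$ is independent of $Z$.

The condition $|\re(Za_e)+\ell_e|<|a_e|\tau(e)^{-2}$ defines a strip of width $2\tau(e)^{-2}$ in the plane of $Z$. These widths have a finite sum, so the strips cannot cover a large disk. For $Z$ outside all the strips, no zero occurs and~\eqref{eq:nocancel} holds.
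\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{tm:main}
Let the block Eberlein method with $m$ blocks be applied to a matrix $A$ whose eigenvalues have distinct real parts.
\begin{itemize}
\item[(i)] Let the ordering be generalized serial, or let it be any cyclic ordering and $A\in\calM_\Lambda$. Then the order is at least $\phi$. If the eigenvalues are real, the convergence is quadratic.
\item[(ii)] If the ordering is serial and $m\geq3$, the order is at least $\rho_m$.
\item[(iii)] If, in addition, $\Lambda$ is generic, the order is exactly $\rho_m$ for almost every complex symmetric $A\in\calM_\Lambda$.
\item[(iv)] If, in addition, $\pi=(1,\ldots,1)$ and $n$ is odd, the order is exactly $\rho_n$ on an open subset of $\calM_\Lambda$ that has $\Lambda$ in its closure.
\end{itemize}
\end{Theorem}

\begin{proof}
By (F3), we may assume that $A\in\calM_\Lambda$ in all parts.

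(i) Put $E=\max\{\eps,\delta^{1/\phi}\}$. Since $1+\phi=\phi^2$, \eqref{eq:secant} gives $E'\leq KE^\phi$ for small $E$. For real eigenvalues we have $\omega=0$, and~\eqref{eq:secant} gives $\eps'\leq K\eps^2$.

(ii) This follows from~\eqref{eq:N}, because $\off(A)$ lies between constant multiples of two fixed positive powers of $\calN(z)$.

(iii) Restrict $F$ to symmetric matrices and extend it holomorphically. By~\eqref{eq:F}, the Taylor series of its $j$th component consists of $(F_0)_j$, which has the weight $\rho\varpi_j$, and of monomials with larger weights. Therefore, after increasing $K_1$, \eqref{eq:N} holds on the complex polydisk $\Omega=\{K_1\calN<1\}$. The functions
$$u_k(z)=\rho^{-k}\log\big(K_1\calN(F^k(z))\big)$$
are plurisubharmonic on $\Omega$ and decrease with $k$. Their limit $u$ is either plurisubharmonic or identically $-\infty$.

Take $z_0$ from Proposition~\ref{prop:orbit}. By homogeneity, we may assume that $z_0\in\Omega$. Let $T\subset\Omega$ be the compact set on which $|z_j|=|(z_0)_j|$ for all $j$. The part of $(F^k)_j$ with the lowest weight $\rho^k\varpi_j$ is $(F_0^k)_j$. Its value at $z_0$ is the mean over $\vartheta\in\R$ of
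$$e^{-\imath\vartheta\rho^k\varpi_j}\,(F^k)_j\big((e^{\imath\vartheta\varpi_l}(z_0)_l)_l\big).$$
Hence $\max_T|(F^k)_j|\geq|(F_0^k)_j(z_0)|$, and so $\max_Tu_k\geq-K_2$ with $K_2$ independent of $k$. The sets $T\cap\{u_k\geq-K_2\}$ are nonempty, compact and nested. Thus $u$ is finite at some point.

A subharmonic function on a disk that is finite at one point is finite almost everywhere on the real diameter. Applying this to one variable at a time, with Fubini's theorem, we see that $u(z)>-\infty$ for almost every real $z\in\Omega$. For such $z$,
$$K_1\calN(F^k(z))\geq\exp(u(z)\rho^k),\quad k\geq0.$$
Together with (ii), this proves (iii).

(iv) Let $\eps=K_1\calN(z)$, and now let $X(e)$ be the pivot entry of $C$ in the true iteration. By~\eqref{eq:N}, Proposition~\ref{prop:step} applies in the cycle $k$ with $\eps^{\rho^k}$ in place of $\eps$. There are no long steps. Following the pivot entry from its previous step, we obtain
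$$|X(e)|\geq a|X(f)|\,|X(g)|-K\eps^{(1+\eta)x(e)}$$
for every step $e$ after the first two cycles. Here $a$, $K$ and $\eta$ are positive constants. If $\eps$ is small, induction shows that the inequality
$$|X(e)|>\frac2a\,\eps^{(1+\eta/2)x(e)}$$
holds for all steps as soon as it holds in the first two cycles. It then yields the required lower bound on $\off(A_k)$.

The condition on the first two cycles is open. To satisfy it, take the point $z_0$ given by a real solution of~\eqref{eq:X} without zeros, and let $z=\eps_0\cdot z_0$. As $\eps_0\to0$, the number $\eps$ is comparable to $\eps_0$. By Proposition~\ref{prop:step}, $|X(e)|$ is comparable to $\eps_0^{x(e)}$ in the first two cycles. So the condition holds for all small $\eps_0$.
\end{proof}

If $A$ is normal, all shears are trivial and the algorithm is the block Jacobi method applied to $B$. This exceptional case is covered by $\nu=0$.

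\begin{Theorem}\label{tm:jacobi}
Let the block Jacobi method with a serial ordering, UBC rotations and $m\geq3$ blocks be applied to a Hermitian matrix with simple eigenvalues. Its order is at least $\sigma_m$. For every real diagonal $\Lambda$ with distinct diagonal entries, the order is exactly $\sigma_m$ for almost every Hermitian matrix in $\calM_\Lambda$, and for almost every real symmetric one.
\end{Theorem}

\begin{proof}
Repeat the proofs of Theorem~\ref{tm:main}(ii) and (iii) with $\nu=0$. In the Hermitian case, use $\re b_{ij}$ and $\im b_{ij}$ as real coordinates, both with the weight $\beta_{ij}$. The point $z_0$ lies in the subspace where the coordinates $\im b_{ij}$ vanish.
\end{proof}

We return to the effect of the preconditioning.

\begin{Corollary}\label{cor:d}
Let $\Lambda$ have distinct real eigenvalues, no three of them in arithmetic progression. Let the ordering be serial, $m\geq4$, and let $d\in\C$ be neither real nor purely imaginary. For almost every complex symmetric $A$ similar and sufficiently close to $\Lambda$, the block Eberlein method converges quadratically on $A$, but with the exact order $\rho_m<2$ on $dA$.
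\end{Corollary}

\begin{proof}
The matrix $d\Lambda$ is generic. Apply Theorem~\ref{tm:main}(i) to $A$ and Theorem~\ref{tm:main}(iii) to $dA$.
\end{proof}

The remedy suggested by Proposition~\ref{prop:secant} is to rotate after the shears. Shroff's algorithm~\cite{Shroff91} also follows a shear by a rotation, of a different kind. For the block method, the exchange alone is enough.

\begin{Theorem}\label{tm:reversed}
If the eigenvalues of $A$ have distinct real parts, the reversed method under a generalized serial ordering satisfies $\off(A_k)\to0$, and $\off(A_{k+1})\leq K\off(A_k)^2$ for all large $k$.
\end{Theorem}

\begin{proof}
The Frobenius norm does not increase. By (F1), the entries $c_{ij}$ treated by the shears tend to zero, and
$$A^{(k+1)}=R_k^*(A^{(k)}+E_k)R_k,\qquad E_k\to0.$$
The pivot submatrix of $B^{(k+1)}$ is diagonal, so (F2) gives $\off(B^{(k)})\to0$. Since $C=2[A,B]$, the diagonal of $C^{(k)}$ tends to zero. Hence the whole pivot submatrix of $C^{(k)}$ tends to zero, both before and after the rotation. Another application of (F2) gives $C^{(k)}\to0$.

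Every limit point of the iterates is therefore normal, and it commutes with its Hermitian part, which is diagonal with distinct entries. So every limit point is diagonal. Proposition~\ref{prop:secant} completes the proof.
\end{proof}

For a serial ordering, $m\geq4$ and distinct real parts, the results can be summarized as follows.
\begin{itemize}
\item On normal matrices, the order is at least $\sigma_m>2$, and this is sharp.
\item On matrices with real eigenvalues, the convergence is at least quadratic.
\item On matrices with a generic complex spectrum, the worst-case order is $\rho_m\in(\phi,2)$. It does not depend on the sizes of the blocks.
\item The reversed method is at least quadratic in all these cases, with the same work per step.
\end{itemize}

\section{Numerical values}\label{sec:values}

Table~\ref{tab} lists the numbers obtained from~\eqref{eq:r}. They are values of the constants in the theorems, not results of experiments. The last three columns correspond to the tests in~\cite{BePe25} with $n=200$ and the block sizes $20$, $10$ and $5$.

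\begin{table}[ht]
\centering
\begin{tabular}{c|ccccccc}
$m$ & 3 & 4 & 5 & 6 & 10 & 20 & 40\\ \hline
$\rho_m$ & 2.058 & 1.947 & 1.875 & 1.834 & 1.747 & 1.680 & 1.648\\
$\sigma_m$ & 4.236 & 3.383 & 2.935 & 2.729 & 2.369 & 2.160 & 2.074
\end{tabular}
\medskip
\caption{Orders of the serial block Eberlein and block Jacobi methods.}\label{tab}
\end{table}

The value $\sigma_3=\phi^3$ reflects the elementary Fibonacci recurrence for the pivots of a $3\times3$ matrix. The number $\sqrt{\sigma_4}$ is the real root of $y^3=y^2+y+1$, and $\sqrt{\rho_4}$ is the positive root of $y^4=2y+1$.

For large $m$, a method of order $\rho_m$ needs about $\log2/\log\phi\approx1.44$ times as many cycles in its final phase as a quadratic one. In double precision this phase is short. Our results say nothing about the number of cycles needed to reach it.

\section{Conclusion}

For generic spectra and the serial orderings with at least four blocks, the block Eberlein method is not quadratically convergent. Its exact worst-case order is $\rho_m$, which tends to the golden ratio as the number of blocks grows. Preconditioning by a complex scalar extends this loss to real spectra, and applying the shears before the rotation removes it.

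We proved that the order $\rho_m$ is attained almost everywhere only within the complex symmetric matrices. We expect the same for general matrices, where the dependence of~\eqref{eq:W} on the phase of $c_{ij}$ obstructs our proof. The exact orders for the other generalized serial orderings also remain to be found.

\end{document}
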